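\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eq}[1]{Eq.~\ref{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}

\title{Asymptotically Optimal Hyper-Systolic\\ Computing for Linear Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyper-systolic algorithm on $n$ processors first distributes the data and
then shifts the results back, which takes about $2\sqrt n$ cyclic shifts at
best. We ask whether one shift can serve both purposes. For linear couplings,
$\y=J\x$ with a matrix $J$ that is known in advance and may be preprocessed,
it can. Over any ring, one schedule of $\sqrt{2n}+O(n^{3/7})$ shifts computes
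every such map exactly. Over a field, no schedule for all matrices has a
smaller leading term. This closes the factor $\sqrt2$ left open by Wang and
Raviv for all-to-all encoding over finite fields. We also determine, over any
field, what the saving costs. If at most $h$ multiplications by
matrix-dependent coefficients may be nested, with $h$ fixed, the optimum is
asymptotic to $\sqrt{2(1+1/h)n}$. If shifts are bundled into at most
$\log_2n+c(n)$ rounds, the constant $\sqrt2$ can be reached if and only if
$c(n)\to\infty$.
\end{abstract}

\parindent 0pt
\parskip 10pt

\section{Introduction}

In a fully coupled system each of $n$ elements is acted upon by all the
others. Often the action is linear in the changing data, while the coupling
strengths stay fixed over many steps. Examples are globally coupled maps,
fully connected neural nets, and iterations for charges at fixed positions.
On a parallel machine with few elements per processor, much of the time of
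such a step goes into interprocessor communication.

Two closely related approaches reduce this communication from $n$ to the order
of $\sqrt n$ words per processor:
\begin{itemize}
\item
The hyper-systolic algorithm of Lippert, Seyfried, Bode and Schilling
\cite{LSBS}, which applies to arbitrary pair interactions, shifts the data
along a sequence of strides and stores the copies. The partial results then
travel back along the inverse sequence. Li, Li and Luo \cite{LLL} recently
proved that the shortest admissible sequences have length $(1+o(1))\sqrt n$.
The best total is therefore $(2+o(1))\sqrt n$ shifts.
\item
For linear couplings one can use $\sqrt n$ short strides for the data and
$\sqrt n$ long strides for the results. Pairs of sequences of this kind occur
in hyper-systolic matrix multiplication \cite{LPPS}. The scheme is known as
the baby-step giant-step method in homomorphic encryption \cite{HS}, and as
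`prepare-and-shoot' in distributed coding \cite{WR}. It again needs about
$2\sqrt n$ shifts.
\end{itemize}
In both cases every transmitted word is either a datum on its way out or a
result on its way home. The constant $2$ is optimal for classical algorithms,
which form and add the products $J_{ij}x_j$ \cite{ALDAAS}. For general linear
algorithms over finite fields, Wang and Raviv \cite{WR} proved the lower bound
$\sqrt{2n}-O(1)$ and left a gap of a factor $\sqrt2$. Their work is the
closest to the present one.

In this work we ask whether the return trip has to be a separate phase. For
linear couplings it does not. We let each word carry a datum for its receiver
and, added to it, a partial result for a third processor. The two contaminate
each other, but the strides can be arranged so that the contamination is
cancelled by solving a triangular system in advance. The resulting algorithm
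needs no divisions, works over every ring, and meets the lower bound
asymptotically. It also gives the sharp constant for each multiplicative depth.

The counting argument in our lower bounds is that of \cite{WR}, which we
refine to take depth and latency into account. Saving operations by
preprocessing coefficients is a classical idea in polynomial evaluation, see
Paterson and Stockmeyer \cite{PS}.

In section \ref{CP} we fix the problem and the cost measures, and in section
\ref{TWO} we recall the two-phase method. Section \ref{NEW} contains the new
algorithm, its analysis and the lower bounds. In section \ref{IMPL} we consider
small machines, rounding errors and several ports. We close with a summary and
the questions that remain.

\section{The Computational Problem\label{CP}}

The task is to evaluate
\begin{equation}
y_i=\sum_{j\in\mathbb{Z}_n}J_{ij}\,x_j,\qquad i\in\mathbb{Z}_n,
\label{TASK}
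\end{equation}
over a ring $R$ with unit, not necessarily commutative. Processor $i$ starts
with $x_i$ and must end with $y_i$. An {\em array} is an element of $R^n$, with
one word in each processor. Multiplying an array by a diagonal matrix needs no
communication. The cyclic shift is $(S\vv)_i=v_{i-1}$.

A {\em schedule} consists of $T$ rounds with strides $a_t$ and widths $d_t$. In
round $t$ one forms $d_t$ arrays and shifts them together by $S^{a_t}$. Each of
them is a sum $\sum C\vv$, where $\vv$ runs over $\x$ and the arrays received
in earlier rounds, and the {\em coefficients} $C$ are diagonal matrices. The
output $\y$ is one more sum of this form. The number of {\em shifts},
\[
k=d_1+\dots+d_T,
\]
counts the words sent by a processor, and $T$ counts its messages. Both
matter: on the machines studied in \cite{LSBS}, latency was the dominant part
of the time for a shift.

A {\em universal algorithm} is one schedule together with, for every $J$, a
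choice of coefficients that computes \eq{TASK}. The coefficients are
determined before $\x$ is known, and their computation and distribution are
not charged to $k$ or $T$.

The algorithm has {\em depth} $h$ if its $k+2$ arrays ($\x$, the shifted
arrays and $\y$) can be given levels $0,\dots,h$, independent of $J$, such that
no array is formed from one of higher level, and the coefficients between
arrays of equal level do not depend on $J$. Thus at most $h$ multiplications by
$J$-dependent coefficients are nested.

We will use the decomposition into cyclic diagonals,
\begin{equation}
J=\sum_{e=0}^{n-1}J_eS^e,\qquad J_e\mbox{ diagonal},
\end{equation}
and put $J_e=0$ for $e\ge n$. For diagonal $E$ we call the diagonal matrices
$S^eES^{-e}$ its {\em rotations}. To follow displacements as integers rather
than modulo $n$, we describe an array by a {\em symbol} $P=\sum_eE_ez^e$. This
is a finite sum with diagonal coefficients, multiplied by the rule
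$zE=(SES^{-1})z$. The substitution $z\mapsto S$ respects sums and products,
and the array described is $P(S)\x$.

\section{Two-Phase Computation\label{TWO}}

A hyper-systolic base \cite{LSBS} is a sequence of strides
$(a_1,\dots,a_\kappa)$ whose ordered partial sums $a_{s+1}+\dots+a_t$, together
with their negatives, cover the non-zero residues modulo $n$. After $\kappa$
shifts every pair of data has met in some processor. Another $\kappa$ shifts
return the results.

For \eq{TASK} one can instead put $K=\lceil\sqrt n\,\rceil$ and write
\begin{equation}
\y=\sum_{j=0}^{K-1}S^{Kj}\sum_{i=0}^{K-1}
\left(S^{-Kj}J_{i+Kj}S^{Kj}\right)S^i\x .
\label{BSGS}
\end{equation}
This takes $2K-2$ shifts and has depth $1$. Its shifts can be bundled by the
standard doubling technique \cite{BRUCK,WR}, which we need in the following form.

\begin{lemma}\label{DOUBLE}
Let $\gamma$ run over the $m=m_1\cdots m_\nu$ expressions
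$t_1g_1+\dots+t_\nu g_\nu$ with $0\le t_\mu<m_\mu$, where the $g_\mu$ are fixed
integers. With $m-1$ shifts in at most $\log_2m+\nu$ rounds one can produce all
arrays $S^\gamma\vv$ from $\vv$. At the same cost one can form
$\sum_\gamma S^\gamma\vv_\gamma$ from given arrays $\vv_\gamma$. Only shifts and
additions are used.
\end{lemma}

\begin{proof}
Let $\nu=1$ and $m'=\lceil m/2\rceil$. If the arrays $S^{tg_1}\vv$ with $t<m'$
are present, one round of stride $m'g_1$ and width $m-m'$ supplies the others.
For the sum, one such round replaces $\vv_t$ by $\vv_t+S^{m'g_1}\vv_{t+m'}$ for
$t<m-m'$ and leaves $m'$ terms. By induction $\lceil\log_2m\rceil$ rounds
suffice. For $\nu>1$ treat one index after the other, bundling the shifts of
equal stride. Every shift changes the number of arrays by one.
\end{proof}

\section{The Layered Algorithm\label{NEW}}

The main result is that the constant $2$ of the two-phase methods can be
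lowered to $\sqrt2$, with control over both depth and latency.

\begin{theorem}\label{UPPER}
Let $R$ be a ring with unit, and let $n,L,b\ge2$ be integers. There is a
universal algorithm of depth $L-1$ with
\begin{equation}
k\le\Bigl(1+\frac2b\Bigr)\sqrt{\frac{2L}{L-1}\,n}+L^3b^3,
\qquad T\le\log_2n+4Lb^2 .
\label{COST}
\end{equation}
Its schedule depends only on $n,L,b$. Its coefficients are obtained from $J$ by
a number of ring additions, subtractions and multiplications that is
polynomial in $n,L,b$.
\end{theorem}

The proof occupies sections \ref{ALG} to \ref{COUNT}.

\subsection{Motivation\label{MOTIV}}

The effect can already be seen with a single moving array. We use a base whose
ordered partial sums cover all displacements without the help of negatives.

\begin{proposition}\label{ONEWAY}
Let $a_1,\dots,a_k$ be positive integers with sum $N\ge n$, such that each
$m=1,\dots,N$ is an ordered partial sum. Then these $k$ shifts form the schedule
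of a universal algorithm over every ring with unit.
\end{proposition}

\begin{proof}
Put $\vv_0=\x$ and
\begin{equation}
\vv_t=S^{a_t}\vv_{t-1}+\sum_{s<t}C_{ts}\vv_s,\qquad \y=\vv_k .
\end{equation}
For each $m$ select one pair $s<t$ with $a_{s+1}+\dots+a_t=m$ and call its
coefficient $C_m$. Set all other coefficients to zero. A term that passes
through $C_m$ misses strides of total length $m$. Hence the symbol of $\y$ is
$z^N+\sum_{m=1}^NE_mz^{N-m}$, where $E_m$ is a rotation of $C_m$ plus a sum of
products of rotations of $C_1,\dots,C_{m-1}$. By choosing $C_1,C_2,\dots$ in
turn we can prescribe all $E_m$. Since $N-1,\dots,N-n$ run through all residues
modulo $n$, we can make $\sum_mE_mS^{N-m}=J-S^N$.
\end{proof}

Wichmann's bases \cite{WICHMANN} give $k=\sqrt{3n}+O(1)$ in this way, with no
return trip. By a bound of Leech \cite{LEECH}, however, such bases have
$k^2>2.43\,n$ for large $n$. To reach $k^2\sim2n$ we need another source of
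triangularity.

Consider three layers $0,1,2$ of $K$ arrays each, transmitted in this order.
Layer $0$ carries data, layer $2$ carries results, and layer $1$ carries both.
Each of the three pairs of layers acts like the two phases of \eq{BSGS} and
produces $K^2$ diagonals. We assign them the residue classes
\[
(0,1):\ e\equiv0,\qquad (0,2):\ e\equiv1,\qquad (1,2):\ e\equiv2 \pmod 3 .
\]
So $3K$ shifts serve $n=3K^2$ diagonals. The results loaded onto layer $1$ are
also picked up by layer $2$, as if they were data. But if the strides of layer
$1$ are multiples of $3$, these unwanted terms land in the class of the pair
$(0,2)$, whose coefficients can cancel them. With $L$ layers, $LK$ shifts will
serve $\binom L2K^2$ diagonals.

\subsection{The algorithm\label{ALG}}

Put
\begin{equation}
M=\binom L2,\qquad U=\left\lceil\frac{\sqrt{n/M}}{b^2}\right\rceil,
\qquad K=b^2U,
\end{equation}
so that $MK^2\ge n$. The main arrays are labelled by
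\[
\pi=(\ell,i,j,u),\qquad 0\le\ell<L,\quad 0\le i,j<b,\quad 0\le u<U .
\]
We call $\ell=\ell(\pi)$ the layer of $\pi$. Each layer has $K$ labels. To $\pi$
we attach a pre-shift $\rho$, a stride $a$ and a post-shift $\sigma$:
\begin{equation}
\begin{aligned}
\rho(\pi)&=\ell+M\bigl((b-K)j+b^2u\bigr),\\
a(\pi)&=M(i+Kj),\\
\sigma(\pi)&=\tbinom\ell2+M\bigl((Kb-1)i+Kb^2u\bigr).
\end{aligned}
\label{STRIDES}
\end{equation}
Note that $\rho$ does not depend on $i$ and $\sigma$ does not depend on $j$.
Each pre-shift and each post-shift is therefore shared by $b$ labels.

The prescription is as follows:
\begin{enumerate}
\item
Generate the arrays $S^{\rho(\pi)}\x$.
\item
For $\ell=0,1,\dots,L-1$ and all $\pi$ in layer $\ell$, compute
\begin{equation}
\vv_\pi=S^{a(\pi)}\Bigl(S^{\rho(\pi)}\x
+\sum_{\ell(\pi')<\ell}C_{\pi\pi'}\vv_{\pi'}\Bigr).
\label{LAYER}
\end{equation}
The $U$ arrays with the same $(\ell,i,j)$ travel in one round.
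\item
Form $\y'=\sum_\pi S^{\sigma(\pi)}\vv_\pi$.
\item
Form $\y=\y'-Q(S)\x$, with a correction of the form
\begin{equation}
Q=\sum_{0\le e<LMKb}Q_e\,z^{MK^2+e}.
\label{OVER}
\end{equation}
\end{enumerate}
It remains to choose the diagonal matrices $C_{\pi\pi'}$ and $Q_e$.

\subsection{Additive structure and choice of the coefficients\label{SOLVE}}

Let $\alpha=\rho+a$ be the displacement with which an array delivers the data,
and $\beta=a+\sigma$ the displacement with which it returns its load. By
\eq{STRIDES},
\begin{equation}
\alpha(\pi)=\ell+M(i+bj+b^2u),\qquad
\beta(\pi)=\tbinom\ell2+MK(j+bi+b^2u).
\label{AB}
\end{equation}
Call $(\pi,\pi')$ a {\em pair} if $\ell(\pi')<\ell(\pi)$, and call
$\ell(\pi)-\ell(\pi')$ the {\em span} of the pair and of its coefficient.

\begin{lemma}\label{TILE}
The map $(\pi,\pi')\mapsto e=\alpha(\pi')+\beta(\pi)$ is a bijection from the
pairs onto $\{0,\dots,MK^2-1\}$. The residue of $e$ modulo $M$ determines both
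layers.
\end{lemma}

\begin{proof}
For fixed $\ell$, the numbers $\ell'+\binom\ell2$ with $0\le\ell'<\ell$ fill the
interval from $\binom\ell2$ to $\binom{\ell+1}2-1$. For $\ell=1,\dots,L-1$ they
therefore run once through $0,\dots,M-1$. Within a layer, each of $i+bj+b^2u$
and $j+bi+b^2u$ runs once through $0,\dots,K-1$. By \eq{AB}, these three
quantities are the digits of $e$ with place values $1$, $M$ and $MK$.
\end{proof}

Now expand \eq{LAYER}. The symbol $P$ of $\y'$ is a sum over all chains
$\pi_0,\dots,\pi_m$ with strictly increasing layers. The chains with $m=0$
contribute the fixed symbol
\begin{equation}
P_0=\sum_\pi z^{\rho(\pi)+a(\pi)+\sigma(\pi)}
=\sum_{\ell,i,j,u}z^{\binom{\ell+1}2+M(bj+b^2u)+MK(bi+b^2u)} .
\label{PZERO}
\end{equation}
A chain with $m\ge1$ contributes
\begin{equation}
z^{\beta(\pi_m)}\,C_{\pi_m\pi_{m-1}}\,z^{a(\pi_{m-1})}\cdots
z^{a(\pi_1)}\,C_{\pi_1\pi_0}\,z^{\alpha(\pi_0)} .
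\label{CHAIN}
\end{equation}
This is a product of rotations of its $m$ coefficients, times $z^e$, with
\begin{equation}
e=\alpha(\pi_0)+\beta(\pi_m)+\sum_{0<\mu<m}a(\pi_\mu).
\label{EXPO}
\end{equation}

Fix $0\le e<MK^2$, and let $(\pi,\pi')$ be the pair given by Lemma \ref{TILE}.
It is the only chain with $m=1$ and exponent $e$. Consider a chain with $m\ge2$
and the same exponent. All strides $a(\pi_\mu)$ are multiples of $M$. So
\eq{EXPO} and Lemma \ref{TILE} give $\ell(\pi_0)=\ell(\pi')$ and
$\ell(\pi_m)=\ell(\pi)$. Every coefficient in this chain therefore has smaller
span than $(\pi,\pi')$. The coefficient of $z^e$ in $P$ thus has the form
\begin{equation}
S^{\beta(\pi)}C_{\pi\pi'}S^{-\beta(\pi)}+H_e,
\label{TRIANG}
\end{equation}
where $H_e$, which includes the contribution of $P_0$, depends only on
coefficients of smaller span.

We go through the spans $1,2,\dots,L-1$ in this order and set
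\begin{equation}
C_{\pi\pi'}=S^{-\beta(\pi)}(J_e-H_e)S^{\beta(\pi)} .
\label{RECUR}
\end{equation}
Then $P$ has the coefficient $J_e$ at $z^e$ for all $0\le e<MK^2$.

The exponents in \eq{PZERO} lie between $0$ and $M+M(K-b)(K+1)\le MK^2$. Since
$0\le a(\pi)<MKb$ and $m<L$, those in \eq{EXPO} are non-negative and less than
$MK^2+LMKb$. Hence $Q=P-\sum_eJ_ez^e$ has the form of \eq{OVER}. With this $Q$,
step 4 gives $\y=J\x$.

To find the $H_e$ for one span, evaluate \eq{LAYER} and step 3 on symbols, with
the coefficients not yet determined set to zero. A last evaluation gives $Q$.
There are $LK$ symbols of length $O(MK^2+LMKb)$, so the preprocessing takes
polynomially many ring operations.

\subsection{Communication cost and depth\label{COUNT}}

Step 1 is an instance of Lemma \ref{DOUBLE} with the indices $\ell,j,u$. In
step 3 we first sum over $j$, which is local. We then apply the lemma to the
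indices $i,u$, for all layers in the same rounds. At most $L$ single shifts
supply the offsets $\binom\ell2$.

For step 4, write the index in \eq{OVER} as
\[
e=e_1+Mb^2u+MKe_2,\qquad 0\le e_1<Mb^2,\quad 0\le u<U,\quad 0\le e_2<Lb .
\]
With suitable rotations $\tilde Q_e$ of the $Q_e$,
\[
Q(S)\x=S^{MK^2}\sum_{e_1,e_2}S^{e_1+MKe_2}\sum_u\tilde Q_e\,S^{Mb^2u}\x .
\]
The arrays $S^{Mb^2u}\x$ were generated in step 1, with $\ell=j=0$, so the inner
sums are local. Lemma \ref{DOUBLE} and one more shift complete the step. The
costs are bounded as follows:
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
step & shifts & rounds\\
\hline
1 & $LK/b$ & $\log_2(LbU)+3$\\
2 & $LK$ & $Lb^2$\\
3 & $LK/b$ & $\log_2(bU)+2+L$\\
4 & $LMb^3$ & $\log_2(LMb^3)+3$\\
\hline
\end{tabular}
\end{center}
We have $LK\le\sqrt{2Ln/(L-1)}+Lb^2$ and $2Lb^2+LMb^3\le L^3b^3$, which gives
the bound on $k$ in \eq{COST}. From $U\le\sqrt n$ and $M\le L^2/2$ we get
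\[
T\le\log_2n+Lb^2+L+7+4\log_2L+5\log_2b\le\log_2n+4Lb^2 .
\]

Give level $0$ to $\x$ and the arrays of step 1, level $\ell(\pi)$ to $\vv_\pi$,
and level $L-1$ to $\y$ and the arrays of steps 3 and 4. The only coefficients
that depend on $J$ are the $C_{\pi\pi'}$ and those built from the $\tilde Q_e$.
All of them lead to a strictly higher level. So the depth is $L-1$, and Theorem
\ref{UPPER} is proved.\qed

\subsection{Lower bounds\label{LOWERSEC}}

The following bounds do not rely on the ring topology. Part (a) is essentially
Lemma 2 of \cite{WR}.

\begin{theorem}\label{LOWER}
Let $R$ be a field. Every universal algorithm satisfies the following, even if
arbitrary permutations of the processors may replace the cyclic shifts.
\begin{enumerate}
\item[(a)] $k\ge\sqrt{2n}-2$.
\item[(b)] If the depth is $h\ge1$, then $k\ge\sqrt{2(1+1/h)n}-2$.
\item[(c)] If $n\ge25$ and $T\le\log_2n+c$ with $c\ge0$, then
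\[
k\ge\sqrt{\Bigl(2+\frac1{4c+24}\Bigr)n}-2 .
\]
\item[(d)] If $n$ is a power of $4$ and $T=\log_2n$, then $k\ge2\sqrt n-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix computed is a polynomial function of the entries of the
coefficients. A polynomial map $R^N\to R^{n^2}$ can be onto only if $N\ge n^2$.
For finite $R$ this follows by counting. For infinite $R$, any $n^2$ polynomials
in fewer variables satisfy a non-zero polynomial relation, and this cannot
vanish on all of $R^{n^2}$. Hence at least $n$ of the diagonal coefficients must
depend on $J$.

(a) Put $d_0=d_{T+1}=1$. There are $\sum_{0\le s<t\le T+1}d_sd_t$ coefficients
in all, so
\begin{equation}
(k+2)^2\ge2n+\sum_{t=1}^Td_t^2 .
\label{SQUARES}
\end{equation}

(b) A coefficient that depends on $J$ joins two arrays of different levels.
Among $k+2$ arrays on $h+1$ levels there are at most
$\frac h{2(h+1)}(k+2)^2$ such pairs.

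(c) We first show that the schedule stays universal when $d_t$ is replaced by
$\min(d_t,2^{t-1},2^{T-t})$. Fix $J$ and a round $t$. The words held by a
processor before this round depend on at most $2^{t-1}$ inputs. So the words it
sends are linear combinations of at most $2^{t-1}$ among them, and the receiver
can rebuild the others. Next, a message $w$ of round $t$ influences at most
$2^{T-t}$ outputs. It enters $\y$ as $\Lambda w$, with a matrix $\Lambda$ of
rank at most $2^{T-t}$. Choose a projection $\Pi$ of the same rank with
$\Lambda\Pi=\Lambda$. It suffices to send the coordinates of $\Pi w$ in a basis
of the image of $\Pi$. Both changes affect only local coefficients, and we make
them for one round after the other.

So assume $d_t\le\min(2^{t-1},2^{T-t})$. By (a) and $n\ge25$ we still have
$k\ge\sqrt n$. Put $s=\lfloor\frac12\log_2n\rfloor-2$. The first $s$ and the last
$s$ rounds together have width less than $2^{s+1}\le\sqrt n/2$. The other rounds
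number at most $c+6$ and have total width at least $\sqrt n/2$. By the
Cauchy--Schwarz inequality, $\sum d_t^2\ge n/(4c+24)$. Now apply \eq{SQUARES}.

(d) A {\em route} starts at a processor and in each round either stays or
follows the message. From each $j$ there start $2^T=n$ routes. By universality
they reach every $i$, so exactly one route leads from $j$ to $i$. Fix a message
of round $t$. It is preceded by $2^{t-1}$ partial routes and followed by
$2^{T-t}$. By uniqueness, the former have distinct origins and the latter have
distinct ends. The block of $J$ between these origins and these ends factors
through the message, so it has rank at most $d_t$. Since $J$ is arbitrary,
$d_t\ge\min(2^{t-1},2^{T-t})$. Summing over $t$ gives $k\ge2\sqrt n-2$.
\end{proof}

\subsection{Optimal schedules\label{OPT}}

Suitable choices of $L$ and $b$ make the two theorems meet.

\begin{corollary}\label{MAIN}
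Over every field the following hold for universal algorithms.
\begin{enumerate}
\item[(a)] The least number of shifts is $\sqrt{2n}+O(n^{3/7})$.
\item[(b)] For fixed depth $h\ge1$ it is $\sqrt{2(1+1/h)n}+O_h(n^{3/8})$.
\item[(c)] Let $c(n)\ge0$. One can have $k=(\sqrt2+o(1))\sqrt n$ together with
$T\le\log_2n+c(n)$, for all large $n$, if and only if $c(n)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem \ref{UPPER} take $L=b=\lceil n^{1/14}\rceil$ for (a), and $L=h+1$,
$b=\lceil n^{1/8}\rceil$ for (b). For (c) take
\[
L=b=\min\bigl(\lfloor(c(n)/4)^{1/3}\rfloor,\ \lceil n^{1/14}\rceil\bigr).
\]
The converses follow from Theorem \ref{LOWER}(a)--(c). For (c), apply the bound
along a subsequence on which $c(n)$ is bounded.
\end{proof}

The constants for depth $1,2,3,\dots$ are $2,\sqrt3,\sqrt{8/3},\dots$ Thus
\eq{BSGS} is optimal at depth $1$ when $n$ is a square. By Theorem
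\ref{LOWER}(d) it is also optimal at the least possible latency when $n$ is a
power of $4$. On the other hand, for each $\varepsilon>0$ and large $n$,
$O(\varepsilon^{-3})$ extra rounds bring the constant below
$\sqrt2+\varepsilon$.

The saving is not paid for in multiplications. With the parameters used for
(a), each processor stores and applies $MK^2+LMKb=n+O(n^{5/7})$ coefficients.

\subsection{Coarse grained limit}

Let there be $p$ processors, each holding $g=n/p$ entries over a field $F$. We
regard $J$ as a $p\times p$ matrix over the ring of $g\times g$ matrices.
Theorem \ref{UPPER} rests on a matrix identity over this ring, which we may
apply to arrays with entries in $F^g$. Each processor then sends
\begin{equation}
g\bigl(\sqrt{2p}+O(p^{3/7})\bigr)\sim\sqrt2\,\frac n{\sqrt p}
\qquad(p\to\infty)
\end{equation}
words, compared with about $2n/\sqrt p$ for the two-phase method.

This is again optimal in the leading term. Suppose that each processor sends
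and receives $k$ words, one at a time. Its $t$-th outgoing word combines at most
$g+t-1$ words, and each of its $g$ outputs combines at most $g+k$. It therefore
has at most $(k+2g)^2/2$ scalar coefficients. The argument of section
\ref{LOWERSEC} gives $p(k+2g)^2/2\ge n^2$, that is, $k\ge g(\sqrt{2p}-2)$.

\section{Implementation Issues\label{IMPL}}

\subsection{Small machines}

The layered algorithm is designed for large $n$. At the machine sizes of
\cite{LSBS}, Proposition \ref{ONEWAY} already saves shifts. Wichmann
\cite{WICHMANN} showed that for integers $\mu,\nu\ge0$ the sequence
\[
1^{[\mu]},\ \mu+1,\ (2\mu+1)^{[\mu]},\ (4\mu+3)^{[\nu]},\
(2\mu+2)^{[\mu+1]},\ 1^{[\mu]},
\]
where brackets denote repetition, has every integer from $1$ to its total
$N=4\mu^2+8\mu+3+\nu(4\mu+3)$ as an ordered partial sum. It has $4\mu+\nu+2$
strides. Table \ref{SMALL} compares this with the best rectangular form of
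\eq{BSGS}. These are counts of shifts; no timings have been measured.

\begin{table}[htb]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$n$ & 64 & 128 & 256 & 512 & 1024\\
\hline
two phases & 14 & 21 & 30 & 44 & 62\\
Proposition \ref{ONEWAY} & 13 & 19 & 27 & 38 & 55\\
$(\mu,\nu)$ & $(2,3)$ & $(3,5)$ & $(3,13)$ & $(6,12)$ & $(8,21)$\\
\hline
\end{tabular}
\caption{Number of shifts for an arbitrary linear coupling.\label{SMALL}}
\end{table}

\subsection{Real arithmetic}

Over a finite ring a word has a fixed number of bits. Over the reals one should
check that the saving does not come from much longer words. We take the
parameters of Corollary \ref{MAIN}(a) and make one change: $P_0(S)\x$ is
computed and subtracted separately, and $P_0$ is left out of $H_e$ and $Q$. By
\eq{PZERO}, $P_0$ is a product of four sums of powers of $z$, with $L$, $b$, $b$
and $U$ terms. The change costs at most $L+2b+U=O(n^{3/7})$ shifts, in
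additional rounds.

Let $\|E\|$ be the largest modulus of an entry of $E$. Scale $J$ so that
$\max|J_{ij}|\le1/(6n)$, whence $\sum_e\|J_e\|\le1/6$. Suppose that the norms of
the coefficients of span less than $s$ sum to at most $1/3$. The chains with
$m\ge2$ built from them have total norm at most $\sum_{m\ge2}3^{-m}=1/6$. By
\eq{RECUR}, the norms of the coefficients of span at most $s$ then sum to at
most $1/6+1/6$. By induction,
\[
\sum\|C_{\pi\pi'}\|\le\frac13,\qquad\sum_e\|Q_e\|\le\frac16 .
\]
By \eq{LAYER}, all entries of the $\vv_\pi$ are at most $\frac32\max|x_i|$ in
modulus, and all other transmitted words are $O(\sqrt n\,\max|x_i|)$.

Now let every transmitted word be rounded with an error of at most $\eta$, the
local arithmetic being exact. The arrays of step 1 acquire errors
$O(\eta\log n)$. So do the $\vv_\pi$, by the same geometric series. Summing the
$O(\sqrt n)$ contributions, and likewise for the two corrections, gives an error
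$O(\eta\sqrt n\log n)$ in $\y$. Hence $O(\log n)$ guard bits per transmitted word
suffice, including those lost by scaling.

\subsection{Several ports}

Suppose that each processor can send and receive $q$ messages at a time, with
$q$ fixed. The $b^2$ rounds of one layer are independent of each other, so they
can be run $q$ at a time. With the parameters of Corollary \ref{MAIN}(a), the
other steps need only $o(\sqrt n)$ shifts. The largest message sizes of the
rounds then sum to $(\sqrt2+o(1))\sqrt n/q$. This matches the $q$-port lower
bound $\sqrt{2n}/q-O(1)$ of \cite{WR} over finite fields.

\section{Discussion}

\paragraph{Summary}
For linear couplings known in advance, the distribution of data and the
collection of results can share their shifts. This lowers the cost from about
$2\sqrt n$ to $(\sqrt2+o(1))\sqrt n$ shifts over every ring. Over a field the new
constant is optimal for schedules that serve all matrices. At fixed depth $h$
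the optimal constant is $\sqrt{2(1+1/h)}$. The constant $\sqrt2$ requires an
unbounded number of rounds beyond $\log_2n$, but this number may grow
arbitrarily slowly.

\paragraph{Conclusions}
The cancellation in \eq{RECUR} uses linearity, so we claim no improvement for
the exact evaluation of non-linear pair forces. For symmetric matrices $J$ the
algorithm applies unchanged, but counting coefficients gives only
$k\ge\sqrt n-2$. We do not know whether symmetry allows a constant below
$\sqrt2$. The rate of convergence in the latency is also open: with $c$ extra
rounds and $n\to\infty$, our bounds place the best constant between
$\sqrt2+\Omega(1/c)$ and $\sqrt2+O(c^{-1/3})$.

\end{document}
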